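# Height Thresholds for Approximate Inference in Consistent Atomic Preference Logic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic preference logic network (PPLN) turns weighted preference statements into a distribution over rankings. The approximation scheme proposed with this formalism takes time exponential in the number of statements. We determine, in terms of height, when this dependence can be removed for networks whose statements are atoms $a \succ b$ and form no cycle. The height is the number of items in a longest chain of statements. At height two, queries on a bounded number of items have a fully polynomial randomized approximation scheme (FPRAS). At height three, probabilities of worlds have an FPRAS and all queries can be estimated with small additive error, but estimating an atomic query with small relative error is NP-hard. At height four, it is NP-hard to tell whether an atomic query has probability near 0 or near 1, even when all statements have the same fixed finite weight. The algorithms rest on a convex polytope whose volume is the normalized partition function.

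## 1 Introduction

Stated preferences are usually incomplete and uncertain. Lukasiewicz, Martinez, and Simari [13] introduced PPLNs to reason about them. They proved that exact inference is #P-hard, and proposed an approximation scheme that groups rankings by the statements they satisfy. When the statements are atoms, each group is the set of linear extensions of a partial order, and its size can be approximated in polynomial time. However, a network $P$ may have $2^{|P|}$ groups.

Consider a diner who sorts dishes into good, fair, and poor, and compares some pairs from different categories, each with its own confidence. The statements never contradict each other, but there may be thousands of them, all in one connected component. Is the exponential cost necessary? Would it matter if the diner used two categories, or four?

The three cases have different answers. For consistent atomic PPLNs, we prove the following, where "tractable" means randomized polynomial time.

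| Height | World, relative error | Query, additive error | Atomic query, relative error |
|---|---|---|---|
| 2 | tractable | tractable | tractable |
| 3 | tractable | tractable | NP-hard |
| 4 | NP-hard | NP-hard | NP-hard |

In more detail:

- We prove the lower bounds at height four for networks on $n$ items with a single fixed weight $w$, for every $0<w<\infty$ with $e^{-w}$ rational. They hold for additive error $1/2-\epsilon$ on queries and for a factor $2^{n^{1-\epsilon}}$ on worlds (Theorem 1).
- We show that at height three, with several weights including $\infty$, an atomic query is NP-hard to approximate within a factor $2^{n^{1-\epsilon}}$ (Theorem 2).
- We give the matching algorithms (Theorems 3–6). For worlds and for additive error, they replace $2^{|P|}$ by $2^{\iota(P)}$ in every atomic PPLN. Here $\iota(P)$ counts the finite-weight statements that are the middle link of a sequence $a\succ b\succ c\succ d$.

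Section 2 fixes notation, and Section 3 proves the lower bounds. Section 4 constructs the polytope, from which Section 5 derives the tractable cases. Sections 6 and 7 cover earlier work and open questions.

## 2 Preliminaries on Atomic PPLNs

**Syntax.** An *atomic PPLN* $P$ consists of a set $V$ of $n$ items and a set of statements $u\succ v$ with $u\neq v$, each with a weight $w_{uv}\in(0,\infty]$. (A negative weight amounts to reversing the atom.) The input specifies the *penalties* $q_{uv}=e^{-w_{uv}}\in[0,1)$ as rational numbers. A statement is *hard* if $q_{uv}=0$, and *soft* otherwise. We assume that the hard statements form no cycle. A *query* is a Boolean combination of atoms.

**Definition 1** $P$ is *consistent* if its statements form an acyclic digraph. Its *height* is then the largest number of items on a directed path. A *source* is an item that is never on the right of a statement, and a *sink* is one that is never on the left. A statement $u\succ v$ is *interior* if $u$ is not a source and $v$ is not a sink. We write $\iota(P)$ for the number of soft interior statements.

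**Semantics.** A *world* is a linear order of $V$. Its probability is the product of the penalties of the statements that it violates, divided by the sum $Z(P)$ of these products over all worlds. This is the distribution of [13], with a common factor cancelled and with $\infty$ read as a strict constraint.

We represent worlds by points $x\in[0,1]^V$, where smaller coordinates are preferred. Write $[\cdot]$ for an indicator and let $0^0=1$. Each world occupies volume $1/n!$, so

$$\frac{Z(P)}{n!}=\int_{[0,1]^V}\ \prod_{(u\succ v)\in P} q_{uv}^{[x_u>x_v]}\,dx. \tag{1}$$

The probability of a query is the share of this integral on which the query holds.

**Lemma 1** *For a set $U$ of items and numbers $q_u\in[0,1]$, the functions*

$$\int_0^y\prod_{u\in U}q_u^{[t>x_u]}\,dt \qquad\text{and}\qquad \int_y^1\prod_{u\in U}q_u^{[t<x_u]}\,dt$$

*are piecewise linear and jointly concave in $(y,x)\in[0,1]\times[0,1]^U$. The second is non-increasing in every variable.*

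*Proof.* Let $U'$ contain each $u\in U$ independently with probability $1-q_u$, and let $X=\{y\}\cup\{x_u:u\in U'\}$. The first integrand is the probability that no $u\in U'$ has $x_u<t$, so the first function is $\mathbb E\min X$. Likewise, the second is $1-\mathbb E\max X$. □

For $0<\mu<1$, let $B_\mu(y)=(y/\mu)^\mu\big((1-y)/(1-\mu)\big)^{1-\mu}$. We use the bounds

$$B_\mu(y)\le e^{-2(y-\mu)^2}\ \ (0\le y\le1),\qquad B_\mu(y)\ge e^{-10(y-\mu)^2}\ \ (\tfrac18\le y\le\tfrac78). \tag{2}$$

The first is Pinsker's inequality. The second holds because $\ln z\le z-1$ gives $-\ln B_\mu(y)\le (y-\mu)^2/(y(1-y))$.

**Approximation.** An FPRAS returns an estimate with relative error at most $\epsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$. Taking a median of $O(\log(1/\rho))$ runs lowers the failure probability to $\rho$. We use the theorem of Dyer, Frieze, and Kannan [7]: *there is an FPRAS for the volume of a convex body in $\mathbb R^n$ that is given by a membership oracle, a ball inside it, and a ball containing it.*

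## 3 Complexity Results

Both reductions start from the NP-complete problem of deciding whether a graph $G$ on $\{1,\dots,k\}$ has independence number $\alpha(G)\ge h$, where $1\le h\le k$ [10]. We may assume that $k$ exceeds any given constant.

Each network has *core* items and many auxiliary sources and sinks, which are compared only with core items. Integrating an auxiliary item out of (1) leaves a factor that depends only on the core. For a source, it is the first function of Lemma 1 at $y=1$. For a sink, it is the second at $y=0$.

**Height Four.** At this height, even a rough additive estimate is hard to obtain.

**Theorem 1** *Fix a rational $q\in(0,1)$ and $\epsilon\in(0,1/2)$. For consistent atomic PPLNs of height four in which every penalty equals $q$, it is NP-hard*

(a) *to distinguish $\Pr(Q)<\epsilon$ from $\Pr(Q)>1-\epsilon$ for an atomic query $Q$;*

(b) *to approximate $Z(P)$, or the probability of a given world, within a factor $2^{n^{1-\epsilon}}$.*

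The idea is that a common source and a common sink pull two items together, like a spring. A path of springs between two pinned items keeps its items in order, without creating a chain of statements.

*Proof.* Let $w=\ln(1/q)$. Hidden constants may depend on $q$.

Add to $G$ a vertex $0$ adjacent to all others. Give it the value $c_0=2h-1$, and give every other vertex the value $c_v=2$. The largest value $c(I)$ of an independent set $I$ is
$$\mathrm{OPT}=\max\{2\alpha(G),\,2h-1\}.$$
Set
$$R=k^2,\quad M=k^{14},\quad \delta=k^{-8},\quad J=3k+3,\quad \tau_j=\tfrac12+j\delta\quad(0\le j\le J).$$

*Anchors.* The core contains items $p_0,\dots,p_J$. Put $y(t)=(q+(1-q)t)/(1+q)$ and $\mu_j=y(\tau_j)$, and choose an integer $N=\Theta(k^{40})$ such that all $\mu_jN$ are integers. Attach $\mu_jN$ sources and $(1-\mu_j)N$ sinks to $p_j$ alone.

Each source contributes $(1+q)y(x_{p_j})$, and each sink contributes $(1+q)(1-y(x_{p_j}))$. Up to a constant, their product is the *anchor factor* $B_{\mu_j}(y(x_{p_j}))^N$. By (2), it is at most $\exp(-\kappa N(x_{p_j}-\tau_j)^2)$, where $\kappa=2(1-q)^2/(1+q)^2$.

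*Springs.* A *spring* between core items $u,v$ consists of $M$ new sources and $M$ new sinks, each compared with both $u$ and $v$. Let $d=|x_u-x_v|$ and $m=(x_u+x_v-1)/2$. A source contributes
$$\min(x_u,x_v)+qd+q^2\big(1-\max(x_u,x_v)\big)=\tfrac{1+q^2}{2}\,(1+\beta m-\gamma d),$$
where $\beta=2(1-q^2)/(1+q^2)$ and $\gamma=(1-q)^2/(1+q^2)\in(0,1)$. A sink contributes the same with $-m$ in place of $m$. Up to a constant, the *spring factor* is therefore
$$\big((1-\gamma d)^2-\beta^2m^2\big)^M\ \le\ e^{-2\gamma Md}. \tag{3}$$
If both coordinates are within $O(k^{-7})$ of $1/2$, then $M(d^2+m^2)=O(1)$, and the factor equals $e^{-2\gamma Md-O(1)}$.

*Ties.* A *tie* $u\sqsubseteq v$ consists of three springs along the path $p_0,u,v,p_J$. Their lengths $d$ sum to at least
$$x_{p_J}-x_{p_0}+2\max(x_u-x_v,0), \tag{4}$$
with equality when $x_{p_0}\le x_u\le x_v\le x_{p_J}$.

*The network.* For each vertex $v\in\{0,\dots,k\}$, add to the core two items $a_v,b_v$, a set $A_v$ of $R$ items, and a set $B_v$ of $c_vR$ items. Add the ties

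- $p_{3v+1}\sqsubseteq a_v$ and $b_v\sqsubseteq p_{3v+2}$;
- $a_v\sqsubseteq a$ for all $a\in A_v$, and $b\sqsubseteq b_v$ for all $b\in B_v$;
- $b_v\sqsubseteq a_u$ for every edge $\{u,v\}$ with $u<v$.

Finally, add the *core statements* $a\succ b$ for all $v$ and all $(a,b)\in A_v\times B_v$. The query is $Q=(a_0\succ p_3)$.

No two core statements are consecutive, so the network is consistent and has height four. It has polynomial size, with $O(k^3)$ core items and $L=O(k^3)$ ties.

For a placement $x$ of the core, let $\mathrm{sat}(x)$ be the number of satisfied core statements. Let $f(x)$ be the product of all anchor factors, all spring factors, and $\exp(w\,\mathrm{sat}(x)+2\gamma MLJ\delta)$. The core has density proportional to $f$. Moreover, $Z(P)/n!=\Lambda\int f$ for an explicit constant $\Lambda$, whose logarithm can be computed to within 1 in polynomial time.

*Upper bound on $f$.* Let $E=\max_j|x_{p_j}-\tau_j|$, and let $\Delta$ be the largest value of $\max(x_u-x_v,0)$ over all ties $u\sqsubseteq v$. Since $x_{p_J}-x_{p_0}\ge J\delta-2E$, (3) and (4) give
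$$\begin{aligned}\ln f(x)&\le w\,\mathrm{sat}(x)-4\gamma M\Delta+4\gamma MLE-\kappa NE^2\\ &\le w\,\mathrm{sat}(x)-4\gamma M\Delta-\tfrac{\kappa}{2}NE^2+1,\end{aligned}$$
where the last step uses $(ML)^2=o(N)$. Call $x$ *tidy* if $\Delta,E\le\delta/10$. If $x$ is not tidy, then $\ln f(x)\le O(k^5)-\Omega(k^6)<0$.

Let $x$ be tidy, and let $I$ be the set of vertices $v$ for which some statement between $A_v$ and $B_v$ holds. For $v\in I$, the second group of ties gives $x_{a_v}\le x_{b_v}+0.2\delta$. The first group then gives
$$x_{a_v}\le\tau_{3v+2}+0.4\delta\qquad\text{and}\qquad x_{b_v}\ge\tau_{3v+1}-0.4\delta. \tag{5}$$
If $u<v$ is adjacent to $v\in I$, the third group gives
$$x_{a_u}\ge\tau_{3v+1}-0.5\delta\ge\tau_{3u+3}+0.5\delta. \tag{6}$$
By (5), such a $u$ is not in $I$, so $I$ is independent. Also $\ln f(x)\le wR^2c(I)+1$.

Since $|x_{p_3}-\tau_3|\le0.1\delta$, (5) shows that $Q$ holds if $0\in I$, and (6) shows that $Q$ fails if $I$ contains any other vertex. Define the *unlikely event* to be $Q$ if $\alpha(G)\ge h$, and $\neg Q$ otherwise. For tidy $x$ in this event, we have $I\subseteq\{0\}$ in the first case and $0\notin I$ in the second. Either way, $c(I)\le\mathrm{OPT}-1$. Hence
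$$\ln f\le wk^4\,\mathrm{OPT}+1\ \text{ everywhere},\qquad \ln f\le wk^4(\mathrm{OPT}-1)+1\ \text{ on the unlikely event}. \tag{7}$$

*Lower bound on $\int f$.* Take an independent set $I$ of value OPT, and place each $p_j$ at $\tau_j$.

- For $v\in I$, place $a_v,A_v,B_v,b_v$ at $\tau_{3v+1}+i\delta/5$ for $i=1,2,3,4$, respectively.
- For $v\notin I$, place $B_v$ at $\tau_0+\delta/3$ and $b_v$ at $\tau_0+2\delta/3$. Place $a_v$ at $\tau_{J-1}+\delta/3$ and $A_v$ at $\tau_{J-1}+2\delta/3$.

Every tie $u\sqsubseteq v$ now has $x_{p_0}<x_u<x_v<x_{p_J}$, with gaps of at least $\delta/5$. For the third group, this holds because every edge has an endpoint outside $I$.

Consider the cube of half-side $\eta=k^{-20}$ around this point. On it, $\mathrm{sat}(x)=R^2\,\mathrm{OPT}$, each tie has total length $J\delta+O(\eta)$, and each anchor factor is $e^{-O(1)}$ by (2). Thus
$$\ln f\ge wk^4\,\mathrm{OPT}-O(L+ML\eta+J)=wk^4\,\mathrm{OPT}-O(k^3).$$
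The cube has volume $e^{-O(k^3\ln k)}$. Together with (7), this gives
$$\ln\textstyle\int f=wk^4\,\mathrm{OPT}\pm O(k^3\ln k). \tag{8}$$

By (7) and (8), the unlikely event has probability $e^{-\Omega(k^4)}$. This proves (a).

For (b), take $r=n^{\lceil1/\epsilon\rceil}$ disjoint copies of the network. The integral (1) is multiplicative over the copies. An approximation for the union therefore determines $\ln(Z(P)/n!)$ to within $(rn)^{1-\epsilon}/r\le1$, which determines OPT by (8). Finally, a topological order of a consistent network has probability $1/Z$. □

The factor in (b) is close to the best possible. Split a network of height four into four levels, and confine each level to its own quarter of $[0,1]$. This shows that $4^{-n}\le Z(P)/n!\le1$, so $n!/2^n$ is always within a factor $2^n$ of $Z(P)$.

**Height Three.** Here there are no interior statements, but a query can supply the missing link of a chain.

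**Theorem 2** *For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate the probability of an atomic query within a factor $2^{n^{1-\epsilon}}$ in consistent atomic PPLNs of height three, with hard and soft statements allowed.*

*Proof.* Fix an integer $C\ge6/\epsilon$, and put $D=k^C$, $\delta=1/(100(k+1))$, and $N=6Dk^3/\delta$.

*Balances.* A *balance* on a tuple $(u_1,\dots,u_d)$ of core items, with *target* $\mu$, consists of $\mu N$ sources and $(1-\mu)N$ sinks. Each source is compared with each $u_i$, with penalty $(d-i)/(d-i+1)$. Each sink is compared with each $u_i$, with penalty $(i-1)/i$.

Let $\bar x$ be the mean of the $x_{u_i}$, and suppose first that $x_{u_1}<\dots<x_{u_d}$. If exactly $j$ of these coordinates lie below $t$, the penalties of a source at $t$ multiply to $(d-j)/d$, and those of a sink at $t$ multiply to $j/d$. So a source contributes $\bar x$, and a sink contributes $1-\bar x$.

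For other orders, these expressions are upper bounds. Indeed, the contributions are concave by Lemma 1, and a concave function that agrees with an affine function on an open set never exceeds it. After division by a constant, the *balance factor* is thus at most $B_\mu(\bar x)^N$, with equality when the tuple is in increasing order.

*The network.* The core consists of items $o$ and $z$, and items $a_i,b_i$ for every vertex or edge $i$ of $G$. Put $\theta_v=\frac14+10v\delta$ for vertices $v$, and $\theta_e=\frac14+10(k+1)\delta$ for edges $e$. Add balances on

- $(o)$, with target $1/2$;
- $(b_i,a_i)$, with target $(\theta_i+1/2)/2$, for every $i$;
- $(b_u,b_v,b_e)$, with target $(\theta_u+\theta_v+\theta_e+\delta)/3$, for every edge $e=\{u,v\}$ with $u<v$.

All targets are multiples of $\delta/6$ in $[1/4,1/2]$, so the numbers of auxiliary items are integers. Add a hard statement $z\succ a_e$ for each edge $e$, and a statement $z\succ a_v$ of penalty $2^{-D}$ for each vertex $v$. The query is $Q=(o\succ z)$.

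Since $z$ is a source, the network is consistent and has height three. It has $n=O(Dk^6)$ items, of which $O(k^2)$ are in the core. Let $f\le1$ be the product of the balance factors and the penalties of the violated statements of $z$. Then $\Pr(Q)=\int_Qf\big/\int f$.

*Upper bound.* If some mean misses its target by more than $\delta/100$, then (2) gives $f\le e^{-\Omega(Dk^2)}\le2^{-Dk}$.

Otherwise, suppose that $Q$ holds and $f>0$. Then $x_z>1/2-\delta/100$. Suppose also that $z\succ a_u$ and $z\succ a_v$ both hold for an edge $e=\{u,v\}$. For each $i\in\{u,v,e\}$, we get $x_{a_i}>1/2-\delta/100$, and hence $x_{b_i}<\theta_i+3\delta/100$. But the balance of $e$ requires
$$x_{b_u}+x_{b_v}+x_{b_e}\ge\theta_u+\theta_v+\theta_e+97\delta/100,$$
a contradiction. So the vertices $v$ for which $z\succ a_v$ holds form an independent set. In all cases, $f\le2^{-D(k-\alpha(G))}$ on $Q$.

*Lower bound.* Take a maximum independent set $I$. Let $\xi_v=1$ for $v\in I$ and $\xi_v=-3$ for $v\notin I$. For $e=\{u,v\}$, let $\xi_e=-1-\xi_u-\xi_v\in\{1,5\}$. Place
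$$x_o=\tfrac12,\qquad x_z=\tfrac12+\tfrac\delta2,\qquad x_{a_i}=\tfrac12+\xi_i\delta,\qquad x_{b_i}=\theta_i-\xi_i\delta.$$
Every balance meets its target, and its tuple increases with gaps of at least $2\delta$.

On the cube of half-side $N^{-1/2}$ around this point, $Q$ holds, every balance factor is at least $e^{-10}$, and $z$ violates exactly the statements $z\succ a_v$ with $v\notin I$. The cube has volume $2^{-O(k^2\ln k)}$. Moving its $z$-coordinate to $1/4$ satisfies all statements of $z$, so $2^{-O(k^2\ln k)}\le\int f\le1$. Consequently,
$$\log_2\Pr(Q)=-D\,(k-\alpha(G))\pm O(k^2\ln k).$$
Both $k^2\ln k$ and $n^{1-\epsilon}$ are $o(D)$, so the stated approximation determines $\alpha(G)$. □

## 4 Approximations via Volume Computation

A soft statement makes the integrand of (1) jump between two positive values, so the integrand is in general not log-concave. We show that a change of coordinates nevertheless turns (1) into the volume of a convex set, provided that no soft statement is interior.

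Let $P$ be consistent with $\iota(P)=0$. Let $S$ be its set of sources, $T$ its set of sinks that are not sources, and $U$ the set of remaining items. Statements within $U$ are interior, and therefore hard. Let $O\subseteq[0,1]^U$ be the set defined by $x_u\le x_v$ for these statements.

Every other statement either goes from $S$ to $U$ or ends in $T$. It therefore occurs in exactly one of the products
$$g_a(t,x)=\prod_{(a\succ u)\in P,\ u\in U}q_{au}^{[t>x_u]}\quad(a\in S),\qquad g_b(t,x)=\prod_{(u\succ b)\in P}q_{ub}^{[t<x_u]}\quad(b\in T).$$

**Definition 2** Let $F_a(x)=\int_0^{x_a}g_a(t,x)\,dt$ for $a\in S$, and $F_b(x)=\int_{x_b}^1g_b(t,x)\,dt$ for $b\in T$. The *preference polytope* $K(P)$ is the set of all $s\in\mathbb R^V$ for which some $x\in[0,1]^V$ satisfies
$$s_U=x_U\in O\qquad\text{and}\qquad 0\le s_v\le F_v(x)\ \text{ for all }v\in S\cup T.$$
We call such an $x$ a *witness* for $s$.

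**Example 3** The running example of [13] has the statements $t\succ r$, $r\succ l$, and $r\succ m$, with weights $3$, $4.2$, and $2.1$. With $q_1,q_2,q_3$ for their penalties, $K(P)$ consists of the non-negative points with
$$s_r\le1,\quad s_t\le q_1+(1-q_1)s_r,\quad s_l\le1-(1-q_2)s_r,\quad s_m\le1-(1-q_3)s_r.$$
Its volume times $4!$ is about $2.5985$. Restoring the cancelled factor $e^{9.3}$ gives about $28{,}423$, the partition function reported there. ■

**Theorem 3** *Let $P$ be a consistent atomic PPLN with $\iota(P)=0$. Then $K(P)\subseteq[0,1]^V$ is a convex polytope of volume $Z(P)/n!$. It contains an explicit cube of half-side $1/(12n)$, and membership in it is decidable in polynomial time.*

*Proof.* By Lemma 1, each $F_v$ is concave and piecewise linear, with values in $[0,1]$. The pairs $(s,x)$ in Definition 2 thus form a convex polytope, and $K(P)$ is its projection.

Fix $s_U=x_U\in O$. For $a\in S$, the function $F_a$ now depends only on $x_a$. It is continuous and non-decreasing, with range $[0,H_a]$, where $H_a=\int_0^1g_a(t,x)\,dt$. For $s_a$ in this range, let $x^*_a$ be the least $x_a$ with $F_a=s_a$. Put $x^*_U=s_U$.

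Every witness has $x_a\ge x_a^*$ for all $a\in S$. By Lemma 1, each $F_b$ with $b\in T$ is non-increasing in all coordinates. So a witness remains one if we lower each $x_a$ to $x_a^*$ and each $x_b$ to $0$. Hence $s\in K(P)$ if and only if
$$s_U\in O,\qquad 0\le s_a\le H_a\ \ (a\in S),\qquad 0\le s_b\le\int_0^1g_b(t,x^*)\,dt\ \ (b\in T). \tag{9}$$
The integrands are step functions with at most $n$ steps, so (9) can be tested exactly in polynomial time.

By (9) and Fubini's theorem,
$$\operatorname{vol}K(P)=\int_O\int_{\prod_{a}[0,H_a]}\ \prod_{b\in T}\Big(\int_0^1g_b(t,x^*)\,dt\Big)\,ds_S\,ds_U.$$
For fixed $s_U$, the map $s_a\mapsto x^*_a$ is the quantile function of the measure $g_a(t,x)\,dt$. It therefore carries Lebesgue measure on $[0,H_a]$ to that measure. Substituting for each $a\in S$ gives
$$\operatorname{vol}K(P)=\int_{[0,1]^V}[x_U\in O]\prod_{v\in S\cup T}g_v(x_v,x)\,dx,$$
which is (1).

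Finally, sort $U$ topologically. Center the cube at $1/3+i/(3n)$ for the $i$-th item of $U$, and at $1/8$ for the other items. On this cube, $s_U\in O\cap[1/4,3/4]^U$, and the other coordinates lie in $[0,1/4]$. Taking $x_a=1/4$ on $S$ and $x_b=3/4$ on $T$ makes every $F_v$ equal to $1/4$, and so gives a witness. □

It remains to branch on the soft interior statements.

**Theorem 4** *For an atomic PPLN $P$, consistent or not, each of the following takes randomized time $2^{\iota(P)}$ times a polynomial in the input size and $1/\epsilon$:*

(a) *estimating $Z(P)$, or the probability of a given world, with relative error $\epsilon$;*

(b) *sampling a world within total variation distance $\epsilon$ of the distribution of $P$;*

(c) *estimating the probability of any query with additive error $\epsilon$.*

*The estimates are correct with probability at least $3/4$.*

*Proof.* (a) Let $\mathcal I$ be the set of soft interior statements. The factor of $e\in\mathcal I$ equals $q_e+(1-q_e)[e\text{ holds}]$. Expanding gives
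$$Z(P)=\sum_{X\subseteq\mathcal I}Z(P_X)\prod_{e\in X}(1-q_e)\prod_{e\in\mathcal I\setminus X}q_e,$$
where $P_X$ makes the statements of $X$ hard and deletes those of $\mathcal I\setminus X$. Sources and sinks of $P$ remain so in $P_X$, and hence $\iota(P_X)=0$.

Every statement on a cycle is interior. So either $P_X$ has a cycle of hard statements and $Z(P_X)=0$, or $P_X$ is consistent. In the second case, Theorem 3 and [7] give an FPRAS for $Z(P_X)$, which we run with failure probability $2^{-\iota(P)-2}$. All terms are non-negative, so the sum has the required relative error. The probability of a world is an explicit product divided by $Z(P)$.

(b) We use the reduction from sampling to counting of [9]. Let $P-v$ be $P$ without the item $v$ and its statements. The probability that $v$ comes first is proportional to
$$Z(P-v)\prod_{(u\succ v)\in P}q_{uv}.$$
Given that $v$ comes first, the other items follow the distribution of $P-v$, and $\iota(P-v)\le\iota(P)$.

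Estimate these numbers with relative error $\epsilon/(8n)$ and failure probability $\epsilon/(2n^2)$ each. Choose the first item in proportion to the estimates, and recurse. Failures contribute at most $\epsilon/2$ to the total variation distance, and each of the $n$ steps contributes at most $\epsilon/(4n)$.

(c) Evaluate the query on $O(1/\epsilon^2)$ independent samples from (b), drawn with accuracy $\epsilon/2$, and return the frequency with which it holds. □

## 5 Tractable Cases via Short Chains

In a consistent network, an interior statement is the middle link of a path on four items. Networks of height at most three therefore have $\iota(P)=0$, and Theorem 4 gives the following.

**Theorem 5** *For consistent atomic PPLNs of height at most three, with arbitrary weights, all three tasks of Theorem 4 take randomized time polynomial in the input size and $1/\epsilon$.*

Unlike the $k$-decomposable networks of [13], these networks may have arbitrarily large components. By Theorem 2, additive error on queries cannot be improved to relative error unless NP = RP. At height two it can.

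**Theorem 6** *Let $P$ be a consistent atomic PPLN of height at most two, and let $Q$ be a query that mentions $d$ items. Then $\Pr(Q)$ can be estimated with relative error $\epsilon$, with probability at least $3/4$, in time $d!$ times a polynomial in the input size and $1/\epsilon$.*

*Proof.* Let $Y$ be the set of items in $Q$. For a linear order $\sigma$ of $Y$, let $\pi_\sigma$ be the product of the penalties of the statements within $Y$ that $\sigma$ violates. Form $P_\sigma$ by replacing all statements within $Y$ by a hard chain that enforces $\sigma$. Then
$$\Pr(Q)=\frac1{Z(P)}\sum_{\sigma\models Q}\pi_\sigma\,Z(P_\sigma).$$
Every item of $P$ is a source or a sink, and the items outside $Y$ remain so in $P_\sigma$. Every soft statement of $P_\sigma$ has an endpoint outside $Y$, so $\iota(P_\sigma)=0$. Apply Theorem 4(a) to $P$ and to each $P_\sigma$, with relative error $\epsilon/3$ and failure probability $1/(4(d!+1))$. □

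Approximation cannot be replaced by exact computation unless FP = #P. Computing $Z(P)$ is #P-hard at height two, even when all statements are hard [6].

## 6 Related Work

The closest work is [13]. Its hardness results concern exact inference with Boolean statements, and leave open whether the factor $2^{|P|}$ is needed to approximate atomic networks. Its Example 9 uses $a\succ b\succ c\succ d$ to show that a simple network can have an equivalence class that is not series-parallel. That network is also the smallest consistent one with an interior statement.

When all statements are hard, $Z(P)$ counts linear extensions. This problem is #P-complete [3, 6] and has an FPRAS at every height [7, 4], so the thresholds above are caused by finite weights. Arenas, Schild, and Subercaseaux [1] also control orderings with many copies of simple auxiliary items. They combine these with interpolation to prove hardness of exact counting.

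Consistent atomic PPLNs are the *positively biased permutations* of the Markov chain literature. Bhakta et al. [2] proved rapid mixing of adjacent transpositions for two structured families, and gave a positively biased example on which that chain is slow. Gheissari, Lee, and Vigoda [8] proved rapid mixing when every pair has a bias bounded away from zero, which forces height $n$. Greaves and Zhu proved an inverse-polynomial spectral gap when the biases are monotone along a reference order (see [8, Section 1.1]). Finding efficient algorithms under general conditions on the biases is posed as an open problem in [8]. Theorem 5 gives such a condition, which depends only on which pairs are compared. Theorem 1 applies to all algorithms, rather than to one chain.

Several of our ingredients are classical. Equation (1) is a weighted form of Stanley's volume formula for the order polytope [15], and Cantwell and Moore [5] use this continuous model for belief propagation. Lemma 1 is an instance of the concavity of the Lovász extension of a supermodular function [12]. The substitution in Theorem 3 is a triangular map of the kind introduced by Rosenblatt [14] and Knothe [11]. What we add is the observation that this map, applied to sources and sinks from opposite ends of $[0,1]$, has a convex image.

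## 7 Summary and Outlook

We have determined the heights at which approximate inference in consistent atomic PPLNs is possible in randomized polynomial time. Unless NP = RP, the limit is two for relative error on atomic queries, and three for probabilities of worlds and for additive error on queries.

Three questions remain open. Does Theorem 2 hold with a single fixed weight? Can the factor in Theorem 1(b) be raised to $2^{\Omega(n)}$? Does a simple Markov chain on rankings mix rapidly at height three, so that general volume algorithms can be avoided?
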